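\documentclass[12pt,a4paper]{article}
\usepackage[english]{babel}
\usepackage[a4paper,top=2cm,bottom=2cm,left=2.5cm,right=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand\cI{{\mathcal I}}
\newcommand\cL{{\mathcal L}}
\newcommand\cM{{\mathcal M}}
\newcommand\cQ{{\mathcal Q}}
\newcommand\R{{\mathbb R}}
\newcommand\Z{{\mathbb Z}}
\newcommand\e{{\varepsilon}}
\newcommand\ra{{\mathrm a}}
\newcommand\rb{{\mathrm b}}
\newcommand\oa{{\overline\alpha}}
\newcommand\oQ{{\overline Q}}
\newcommand\oO{{\overline\Omega}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem*{example}{Example}

\title{An Elementary Convergence Proof for an Implicit Scheme in the Optimal Market-Making Problem with Alpha Signal}
\author{Claude}
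\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}
\begin{minipage}{0.9\textwidth}
\noindent\textbf{Abstract:} We consider Meteykin's implicit scheme for the Hamilton--Jacobi--Bellman quasi-variational inequality (HJBQVI) of market making with an alpha signal. The signal ranges over the real line and is truncated in the coefficients, and the terminal condition has its usual impulse-control meaning. We give a short, self-contained proof that the scheme converges to the unique bounded viscosity solution. The mollified numerical solution satisfies the HJBQVI classically up to a small error. This one fact yields existence, uniqueness, and a uniform error bound of order $(\delta t+\delta\alpha)^{1/2}$ before the terminal time, with no relation between the steps. For a finite grid with linear extrapolation we bound the additional error and show that it need not vanish under refinement.
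\medskip

\noindent\textbf{Keywords:} Hamilton--Jacobi--Bellman equation, impulse control, implicit numerical scheme, mollification, viscosity solution.
\end{minipage}
\end{center}

\section{Introduction}

Many questions in high-frequency trading lead to control problems whose value functions can only be found numerically. Market making is a basic example. It combines two kinds of control:
\begin{itemize}
\item Limit orders earn the spread, but are filled at random times. They act as a stochastic control.
\item Market orders change the inventory at once, at a cost. They act as an impulse control.
\end{itemize}

In the models of \cite{AS,GLF} the price has no predictable trend. Cartea and Wang \cite{CW} added such a trend, the alpha signal, and characterized the value function by a Hamilton--Jacobi--Bellman quasi-variational inequality (HJBQVI). Meteykin \cite{M} proposed an implicit scheme for this equation. His main result, \cite[Theorem~5.2]{M}, is that the scheme converges locally uniformly to the unique viscosity solution. The argument follows Barles and Souganidis \cite{BS} and imports two theorems: solvability of the discrete problem from the theory of policy iteration \cite{AF}, and a comparison principle from \cite{CW}. The general theory of implicit schemes for HJBQVIs in \cite{ABL} also rests on a comparison principle. For second-order equations, such principles are normally obtained by doubling the variables and applying the Crandall--Ishii lemma \cite{CIL}.

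In this paper we prove the convergence theorem without any of these tools. The controls do not enter the terms that contain derivatives. For this reason, the mollified numerical solution satisfies the HJBQVI classically, up to a small error of either sign. A smooth function can then be compared with a viscosity solution directly from the definition. The proof uses only the contraction principle, Taylor's formula, and the derivative test at a maximum. It also gives existence and uniqueness of the viscosity solution, and a rate of convergence.

The individual devices are known. Error estimates by mollification are due to Krylov \cite{K} and were developed by Barles and Jakobsen \cite{BJ02}. Two-sided bounds for semilinear equations appear in \cite[Corollary~3.4]{J}, and bounds for impulse control in \cite{BMZ}. The closest earlier argument is \cite[Lemma~3.4]{BJ07}, where a component of a switching system is mollified in a region in which its obstacle is inactive. Rescaling a function to make the impulse inequality strict is a standard trick; see \cite{I}. Our contribution is to apply these devices to the numerical solution alone, so that well-posedness of the equation becomes a consequence and is no longer a prerequisite.

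Two points in the statement need care. First, the theorem in \cite{M} is formulated for $\alpha\in\R$ with truncated coefficients, and we prove it in that setting. The computations in \cite{M} use a finite grid with linear extrapolation. For a fixed finite grid the assertion is false in general; Section~\ref{sec:finite}, which is not needed for the main proof, gives an example and a substitute. Second, a positive terminal inventory penalty produces a jump at the terminal time, so the terminal condition must be read as is customary in impulse control.

\section{Model}

We take the reduced equation from \cite{M}. Fix positive constants $T$, $A$, $k$, $\rho$, $\sigma$, $\phi$, $\lambda^\ra$, $\lambda^\rb$, $\gamma^\ra$, $\gamma^\rb$, constants $\psi\ge0$ and $\Upsilon>\Delta\ge0$, and an integer $\oQ\ge1$. The state consists of the signal $\alpha\in\R$ and the inventory $q\in\cQ=[-\oQ,\oQ]\cap\Z$. Put
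\[
\oO=[0,T]\times\R\times\cQ,\qquad \oa=\min\{A,\max\{-A,\alpha\}\}.
\]
A choice of limit orders is a pair $l=(l^\ra,l^\rb)\in\{0,1\}^2$ with $q-l^\ra,\,q+l^\rb\in\cQ$. Maxima over $l$ always refer to such pairs. Define
\begin{align*}
Du&=-k\oa\,\partial_\alpha u+\tfrac12\rho^2\partial_\alpha^2u,\\
J^lu&=\lambda^\ra\big(u(t,\alpha+\gamma^\ra,q-l^\ra)-u\big)+\lambda^\rb\big(u(t,\alpha-\gamma^\rb,q+l^\rb)-u\big),\\
\cM u&=\max\{u(t,\alpha,q')-\Upsilon:\ q'\in\cQ,\ |q'-q|=1\},\\
f^l&=\sigma\oa q-\phi q^2+\Delta(\lambda^\ra l^\ra+\lambda^\rb l^\rb),\qquad g=-\Upsilon|q|-\psi q^2,
\end{align*}
and
\[
P[u]=\partial_tu+Du+\max_l\,(J^lu+f^l),\qquad F[u]=\max\{P[u],\ \cM u-u\}.
\]
The HJBQVI is
\begin{equation}\label{hjb}
F[v]=0\quad\text{for }t<T,\qquad\text{with terminal data } g.
\end{equation}

As in \cite[equation~(1)]{ABL}, the terminal condition means that $v=\max\{g,\cM v\}$ at $t=T$. By Lemma~\ref{envelope} below, this says
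\[
v(T,\alpha,q)=\hat g(q):=-\Upsilon|q|.
\]
If $\psi=0$, then $\hat g=g$. If $\psi>0$, this reading is forced by the scheme itself. Its first step takes $g$ to $\hat g+O(\delta t)$ (Proposition~\ref{stability}), so it cannot converge locally uniformly to a function that is continuous at $T$ and equals $g$ there.

We write $\|\cdot\|$ for the supremum norm; in $\|f\|$ the supremum is also over $l$. The space $C_b^{1,2}$ consists of the functions $u$ on $\oO$ for which $u$, $\partial_tu$, $\partial_\alpha u$, $\partial^2_\alpha u$ are bounded and continuous. The letter $C$ and the symbol $O(\cdot)$ refer to constants that depend only on the parameters above.

\begin{definition}
Let $\eta\ge0$. A bounded upper semicontinuous function $u$ on $\oO$ is an \emph{$\eta$-subsolution} if $F[\varphi](x)\ge-\eta$ whenever $\varphi\in C_b^{1,2}$ and $u-\varphi$ attains its global maximum at a point $x=(t,\alpha,q)$ with $t<T$. A bounded lower semicontinuous function is an \emph{$\eta$-supersolution} if $F[\varphi](x)\le\eta$ at every such global minimum. A \emph{viscosity solution} of \eqref{hjb} is a $0$-subsolution and $0$-supersolution that equals $\hat g$ at $t=T$.
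\end{definition}

Here the nonlocal terms act on the test function, as in \cite{M}. Letting them act on $u$ gives a more restrictive notion \cite[Section~2]{ABL}, so our uniqueness statement covers that notion too.

\section{Numerical scheme}

Let $\delta=(\delta t,\delta\alpha)$, and abbreviate $\tau=\delta t=T/N$ and $h=\delta\alpha$. The nodes are $t_n=n\tau$ and $\alpha_i=ih$, $i\in\Z$. For a function $u$ on $h\Z\times\cQ$, the upwind approximation of $D$ is
\[
D_hu=r^+(\alpha)\big(u(\alpha+h,q)-u\big)+r^-(\alpha)\big(u(\alpha-h,q)-u\big),\qquad
r^\pm(\alpha)=\frac{\rho^2}{2h^2}+\frac{k\oa_\mp}{h},
\]
where $\oa_\pm=\max\{\pm\oa,0\}$. With $\cI u$ the piecewise linear interpolant of $u$ in $\alpha$, set
\begin{gather*}
J^l_hu=\lambda^\ra\big(\cI u(\alpha+\gamma^\ra,q-l^\ra)-u\big)+\lambda^\rb\big(\cI u(\alpha-\gamma^\rb,q+l^\rb)-u\big),\\
Gu=D_hu+\max_l\,(J_h^lu+f^l).
\end{gather*}
The implicit scheme of \cite{M} is
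\begin{equation}\label{scheme}
\max\Big\{\frac{v^{n+1}-v^n}{\tau}+Gv^n,\ \cM v^n-v^n\Big\}=0\quad(n<N),\qquad v^N=g.
\end{equation}
It is convenient to continue this recursion to negative $n$. We put $v^\delta(t,\alpha,q)=v^n(\alpha_i,q)$ for $t\in[t_n,t_{n+1})$ and $\alpha\in[\alpha_i,\alpha_{i+1})$. Interpolating linearly in $\alpha$ instead would change $v^\delta$ by $O(h)$, by Proposition~\ref{stability}.

\section{Fixed-point iteration}

We first remove the impulse operator from the discrete equation. For $u\colon\cQ\to\R$ let
\[
Eu(q)=\max_{m\in\cQ}\big(u(m)-\Upsilon|q-m|\big).
\]
The map $E$ is nonexpansive in the maximum norm. Also $Eg=\hat g$, by the triangle inequality and the choice $m=0$.

\begin{lemma}\label{envelope}
The equation $z=\max\{u,\cM z\}$ on $\cQ$ has the unique solution $z=Eu$.
\end{lemma}

\begin{proof}
Clearly $Eu\ge\max\{u,\cM Eu\}$. Equality holds at $q$, because either $m=q$ is a maximizer, or $Eu(q)\le Eu(q')-\Upsilon$ for the neighbor $q'$ of $q$ in the direction of a maximizer.

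Conversely, a solution $z$ satisfies $z\ge u$ and $z\ge\cM z$, hence $z\ge Eu$. Starting at $q$, move to a neighbor that realizes $\cM z$ as long as $z>u$. Each move raises $z$ by $\Upsilon$, so we stop at some $m$ with $z(m)=u(m)$. Thus $z(q)\le u(m)-\Upsilon|q-m|\le Eu(q)$.
\end{proof}

Put $\lambda=\lambda^\ra+\lambda^\rb$ and $c=\rho^2/h^2+2kA/h+\lambda$. Then $(c+D_h+J_h^l)u$ is a combination of values of $u$ with nonnegative coefficients of sum $c$. Therefore $Ru:=cu+Gu$ satisfies $\|Ru-Ru'\|\le c\|u-u'\|$.

\begin{proposition}[Solvability]\label{solvability}
For every bounded function $p$ on $h\Z\times\cQ$, the equation
\begin{equation}\label{step}
\max\{(p-z)/\tau+Gz,\ \cM z-z\}=0
\end{equation}
has a unique bounded solution $z=Sp$. Moreover, $\|Sp-Sp'\|\le\|p-p'\|$.
\end{proposition}

\begin{proof}
Multiplying the first entry of the maximum by $\tau/(1+c\tau)$ does not change the equation. By Lemma~\ref{envelope}, it is therefore equivalent to
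\begin{equation}\label{fixed}
z=\Psi(p,z):=E\Big(\frac{p+\tau Rz}{1+c\tau}\Big).
\end{equation}
We have $(1+c\tau)\|\Psi(p,z)-\Psi(p',z')\|\le\|p-p'\|+c\tau\|z-z'\|$. So $\Psi(p,\cdot)$ is a contraction, and the same inequality at the fixed points gives the last assertion.
\end{proof}

Thus \eqref{scheme} has the unique bounded solution $v^n=S^{N-n}g$.

\section{Convergence of the numerical scheme}

We show in turn that the numerical solution is Lipschitz continuous on the grid, that its mollification almost solves \eqref{hjb}, and that a smooth function which almost solves \eqref{hjb} is close to every viscosity solution. Write $[u]=\sup_{\alpha,q}|u(\alpha+h,q)-u(\alpha,q)|$.

\begin{proposition}[Stability]\label{stability}
Let $K=\|f\|+\lambda\Upsilon$. For all $\tau$, $h$ and $n<N$,
\[
\|v^{N-1}-\hat g\|\le K\tau,\qquad\|v^{n-1}-v^n\|\le3K\tau,\qquad[v^n]\le\sigma\oQ(T-t_n)h.
\]
\end{proposition}

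\begin{proof}
Let $p$ be $g$ or $\hat g$. Then $p\le\hat g$ with equality at $q=0$, and $\cM\hat g\le\hat g$ with equality at $q\ne0$. Substitution into \eqref{step} shows that $\hat g=S(p-\tau G\hat g)$. Hence $\|Sp-\hat g\|\le\tau\|G\hat g\|\le K\tau$. This gives the first bound, and also
\[
\|v^{n-1}-v^n\|\le\|S(Sg)-Sg\|\le\|S(Sg)-S\hat g\|+\|S\hat g-\hat g\|+\|\hat g-Sg\|\le3K\tau.
\]

For the third bound, let $d(\alpha)=z(\alpha+h,q)-z(\alpha,q)$. The increment of $(c-\lambda+D_h)z$ from $\alpha$ to $\alpha+h$ is
\[
r^+(\alpha+h)\,d(\alpha+h)+\big(c-\lambda-r^+(\alpha)-r^-(\alpha+h)\big)d(\alpha)+r^-(\alpha)\,d(\alpha-h).
\]
The three coefficients are nonnegative. Their sum is at most $c-\lambda$, since $r^+$ is nonincreasing and $r^-$ is nondecreasing. Also $[(\lambda+J_h^l)z]\le\lambda[z]$ and $[f^l]\le\sigma\oQ h$. Neither the maximum over $l$ nor $E$ increases these bounds, so
\begin{equation}\label{increments}
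(1+c\tau)\,[\Psi(p,z)]\le[p]+c\tau[z]+\tau\sigma\oQ h.
\end{equation}
Taking $p=v^{n+1}$ and $z=v^n$ gives $[v^n]\le[v^{n+1}]+\tau\sigma\oQ h$, and $[v^N]=0$.
\end{proof}

\begin{proposition}[Consistency]\label{consistency}
Let $\e=(\tau+h)^{1/2}\le1$. There is $w=w^\delta\in C_b^{1,2}$ such that
\[
\|w\|\le C,\qquad\sup_{0\le t<T}|w-v^\delta|\le C\e,\qquad\|w(T,\cdot)-\hat g\|\le C\e,\qquad\|F[w]\|\le C\e.
\]
\end{proposition}

\begin{proof}
Note that $\tau,h\le\e^2\le\e$. By Proposition~\ref{stability}, for times in $[-2,T)$ the function $v^\delta$ is bounded by $C$ and
\begin{equation}\label{osc}
|v^\delta(t,\alpha,q)-v^\delta(t',\alpha',q)|\le C\big(|t-t'|+|\alpha-\alpha'|+\e^2\big).
\end{equation}
Fix a smooth probability density $\chi$ with compact support in $(1,2)\times(-1,1)$, and set
\[
\langle u\rangle(t,\alpha,q)=\iint u(t-\e s,\alpha-\e y,q)\,\chi(s,y)\,ds\,dy,\qquad w=\langle v^\delta\rangle.
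\]
The function $w$ is smooth for $0\le t\le T+\e$. The first three bounds follow from \eqref{osc} and Proposition~\ref{stability}. Since the derivatives of $\chi$ have integral zero, \eqref{osc} also shows that the derivatives of $w$ of order $j=1,\dots,4$ are $O(\e^{1-j})$.

Fix $x=(t,\alpha,q)\in\oO$ and consider the averaging window
\[
B=(t-2\e,t-\e)\times(\alpha-\e,\alpha+\e)\times\{q\}.
\]
All times in $B$ are less than $T-\tau$. Let $X$ and $Y$ be the two entries of the maximum in \eqref{scheme}, extended as step functions in the same way as $v^\delta$. Then $\max\{X,Y\}=0$ throughout $B$. We claim that
\begin{equation}\label{claim}
Y=(\cM w-w)(x)+O(\e)\ \text{ on }B,\qquad\langle X\rangle(x)=P[w](x)+O(\e).
\end{equation}

The first relation follows from \eqref{osc}. For the second, let $\Lambda$ be the difference operator $u\mapsto(u(\cdot+\tau)-u)/\tau+D_hu$ with the coefficients $r^\pm$ frozen at the point $x$. On $B$, freezing changes $r^\pm$ by $O(\e/h)$, and these coefficients multiply increments of size $O(h)$. By \eqref{osc}, the remaining terms of $X$ differ by $O(\e)$ from the corresponding terms for $w$ at $x$. Thus
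\[
X=\Lambda v^\delta+\max_l\,(J^lw+f^l)(x)+O(\e)\quad\text{on }B.
\]
As $\Lambda$ has constant coefficients, $\langle\Lambda v^\delta\rangle=\Lambda w$. Taylor's formula gives
\[
\Lambda w(x)=(\partial_tw+Dw)(x)+O\big(\tau/\e+h/\e+h^2/\e^3\big)=(\partial_tw+Dw)(x)+O(\e),
\]
which proves \eqref{claim}.

Since $X\le0$ and $Y\le0$ on $B$, \eqref{claim} gives $F[w](x)\le C\e$. Moreover, either $Y$ vanishes somewhere in $B$, or $X$ vanishes everywhere in $B$. In both cases \eqref{claim} gives $F[w](x)\ge-C\e$.
\end{proof}

\begin{proposition}[Comparison with a smooth function]\label{comparison}
Let $w\in C_b^{1,2}$ satisfy $\|F[w]\|\le\eta$, where $0<\eta\le\Upsilon/4$. Then every $\eta$-subsolution $u$ satisfies
\[
\sup_{\oO}\,(u-w)\le\sup_{t=T}\,(u-w)+C(1+\|w\|)\,\eta.
\]
For an $\eta$-supersolution, the same holds with $w-u$ in place of $u-w$.
\end{proposition}

\begin{proof}
For $\kappa=\pm4\eta/\Upsilon$ put $\varphi=(1-\kappa)w+\kappa(\Upsilon+\|f\|)(T-t)$. Then
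\begin{align*}
\cM\varphi-\varphi&=(1-\kappa)(\cM w-w)-\kappa\Upsilon,\\
\partial_t\varphi+D\varphi+J^l\varphi+f^l&=(1-\kappa)(\partial_tw+Dw+J^lw+f^l)-\kappa\Upsilon-\kappa(\|f\|-f^l).
\end{align*}
Since $0\le1-\kappa\le2$, we get $F[\varphi]\le-3\eta$ if $\kappa>0$, and $F[\varphi]\ge2\eta$ if $\kappa<0$.

Let $u$ be an $\eta$-subsolution and take $\kappa>0$. As $\|\varphi-w\|\le C(1+\|w\|)\eta$, it suffices to show that $m=\sup_{\oO}(u-\varphi)$ equals $m_T=\sup_{t=T}(u-\varphi)$. Suppose not, and let $0<\beta<m-m_T$. Choose a point at which $u-\varphi>m-\beta$. Let $\zeta(\alpha)$ be a translate of a fixed smooth, compactly supported function with values in $[0,1]$, placed so that $\zeta=1$ at this point. The function $u-\varphi+\beta\zeta$ exceeds $m$ there, and is at most $m$ at $t=T$ and outside a compact set. It therefore attains its maximum at some $x$ with $t<T$. By the definition of a subsolution,
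\[
-\eta\le F[\varphi-\beta\zeta](x)\le-3\eta+C\beta,
\]
which is false for small $\beta$. For a supersolution, take $\kappa<0$ and minimize $u-\varphi-\beta\zeta$. The contradiction is then $\eta\ge2\eta-C\beta$.
\end{proof}

\begin{theorem}[Convergence]\label{main}
Equation \eqref{hjb} has a unique bounded viscosity solution $v$. For all $\delta t=T/N$ and $\delta\alpha>0$, the bounded solution of \eqref{scheme} on the full lattice satisfies
\begin{equation}\label{rate}
\sup_{[0,T)\times\R\times\cQ}|v^\delta-v|\le C(\delta t+\delta\alpha)^{1/2}.
\end{equation}
\end{theorem}

\begin{proof}
Let $\delta$ be so small that $w=w^\delta$ satisfies $\|F[w]\|\le\eta=C\e\le\Upsilon/4$. Suppose that $w-\varphi$ has a global maximum at $x$, with $t<T$. At this point $\partial_t\varphi\ge\partial_tw$, $\partial_\alpha\varphi=\partial_\alpha w$ and $\partial^2_\alpha\varphi\ge\partial^2_\alpha w$. Also $\varphi(y)-\varphi(x)\ge w(y)-w(x)$ for all $y$. Hence $F[\varphi](x)\ge F[w](x)\ge-\eta$, so $w$ is an $\eta$-subsolution. In the same way it is an $\eta$-supersolution.

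Apply Proposition~\ref{comparison} to $w^\delta$ and $w^{\delta'}$, with the larger of the two values of $\eta$. This gives $\|w^\delta-w^{\delta'}\|\le C(\e+\e')$. So $w^\delta$ converges uniformly to a bounded continuous function $v$ with $v(T,\cdot)=\hat g$ and $\|w^\delta-v\|\le C\e$. This proves \eqref{rate} for small $\delta$. For the remaining $\delta$ it holds after enlarging $C$, because $v^\delta$ is uniformly bounded.

If $u$ is a $0$-subsolution with $u(T,\cdot)\le\hat g$, Proposition~\ref{comparison} gives $u\le w^\delta+C\e$, and hence $u\le v$. Likewise, every $0$-supersolution with $u(T,\cdot)\ge\hat g$ satisfies $u\ge v$. Thus no function other than $v$ can be a viscosity solution.

Finally, $v$ is one. Let $v-\varphi$ have a global maximum at $x_0$, with $t_0<T$, and put $\varphi_\beta(x)=\varphi(x)+\beta(1-e^{-|x-x_0|^2})$ for $\beta>0$. By uniform convergence, $w^\delta-\varphi_\beta$ attains its maximum, for small $\delta$, at points $x_\delta\to x_0$. There $F[\varphi_\beta](x_\delta)\ge-C\e$. Letting $\delta\to0$ and then $\beta\to0$ gives $F[\varphi](x_0)\ge0$. Minima are treated in the same way, with $\beta<0$.
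\end{proof}

At $t=T$ the scheme takes the prescribed value $g$. So \eqref{rate} holds on all of $\oO$ if $\psi=0$. For $\psi>0$ it holds on all of $\oO$ once $v$ is assigned the value $g$ at $t=T$, as in \cite{M}.

\section{Finite grid}\label{sec:finite}

In \cite[Section~3]{M}, $A$ is a multiple of $h$ and \eqref{scheme} is imposed only at the nodes with $|\alpha|\le A$. The unknown is extended linearly beyond each end from the last two nodes, which also makes the second difference vanish at $\pm A$. We call this the finite-grid scheme and denote its solutions, so extended, by $u^n$. Extrapolation involves negative weights, so this scheme need not be monotone.

\begin{proposition}[Localization]\label{localization}
Let $h\le1$. The finite-grid scheme has a solution. Every solution satisfies
\[
|u^n-v^n|(\alpha,q)\le C_0(1+\alpha^2)/A
\]
at all nodes, for $0\le n\le N$, where $C_0$ is independent of $A$ and $\delta$.
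\end{proposition}

\begin{proof}
Linear extension preserves $[\,\cdot\,]$, so \eqref{fixed} and \eqref{increments} remain valid on the finite grid. Consider the compact convex set of finite-grid functions $z$ with $[z]\le[p]+\tau\sigma\oQ h$ and $|z|\le M$ on $[-A,A]$. The extrapolated values used by the scheme are at most $M$ plus a constant independent of $M$, in absolute value. Hence $\Psi(p,\cdot)$ maps this set into itself for large $M$, and Brouwer's theorem gives existence. By \eqref{increments}, every solution has $[u^n]\le\ell h$, where $\ell=\sigma\oQ T$.

Put $e^n(\alpha)=\max_q|u^n-v^n|(\alpha,q)$ and $\beta=\ell/A$. Since $[e^n]\le2\ell h$, the function $e^n-\beta\alpha^2$ decreases in $|\alpha|$ for $|\alpha|\ge A$. It thus attains its maximum $m_n$ at a node with $|\alpha|\le A$, where both schemes hold. Let $\cL=D_h+J_h^{(0,0)}$. Subtracting the two equations \eqref{fixed} and using maximality, we obtain at this node
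\[
e^n\le e^{n+1}+\tau\cL e^n\le e^{n+1}+\tau\beta\,\cL(\alpha^2).
\]
For $|\alpha|\le A$, direct computation gives $\cL(\alpha^2)\le-2k\alpha^2+C_1(1+|\alpha|)\le C_2$, with $C_1,C_2$ independent of $A$ and $\delta$. Hence $m_n\le m_{n+1}+\tau\beta C_2$. As $m_N=0$, we conclude that $e^n\le\beta(\alpha^2+C_2T)$.
\end{proof}

The additional error need not vanish as $\delta\to0$ with $A$ fixed.

\begin{example}
Take $T=A=\oQ=k=\rho=\lambda^\ra=\lambda^\rb=\Upsilon=1$, $\Delta=\psi=0$, $\phi=1/2$, $\gamma^\ra=\gamma^\rb=6$ and $\sigma=1/26$. Starting from $a_N=b_N=d_N=0$, define
\[
(1+\tau)a_n=a_{n+1}+\tau/2,\qquad(1+2\tau)b_n=b_{n+1}+\tau,\qquad(1+\tau)d_n=d_{n+1}+\tau b_n.
\]
By induction, $0\le b_n,d_n\le2a_n\le1$. Put
\[
u^n(\alpha,0)=0,\qquad u^n(\alpha,\pm1)=-1+a_n+\sigma(\pm b_n\alpha-6d_n).
\]
Then $-1\le u^n(\alpha,\pm1)\le0$ for $|\alpha|\le7$. On the finite grid it follows that $\cM u^n\le u^n$, and that the maximum over $l$ is attained by quoting only to reduce $|q|$. Differences and extrapolation are exact on affine functions, so the recursions say precisely that $(u^{n+1}-u^n)/\tau+Gu^n=0$. Thus $u^n$ solves the finite-grid scheme.

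Let $z^n$ be given by the same formula with $\sigma$ replaced by $0$. On the full lattice, $z^n=S(z^{n+1}-\tau\sigma\oa q)$, so $\|v^0-z^0\|\le\sigma$ by Proposition~\ref{solvability}. Therefore $v^0(0,1)-u^0(0,1)\ge\sigma(6d_0-1)$. The recursions are the implicit Euler method for a linear system, whose solution gives $6d_0\to3(1-e^{-1})^2>1$. By Theorem~\ref{main}, $u^0(0,1)$ does not converge to $v(0,0,1)$.
\end{example}

\section{Conclusion}

We proved that the implicit scheme of \cite{M}, posed on the full lattice with truncated coefficients, converges to the unique bounded viscosity solution of the HJBQVI. Before the terminal time the error is uniformly $O((\delta t+\delta\alpha)^{1/2})$, whatever the ratio of the steps. The proof consists of a contraction argument, a mollification, and a comparison with one smooth function.

Restricting the scheme to $[-A,A]$ by linear extrapolation adds an error of at most $C_0(1+\alpha^2)/A$. Refining the grid alone does not remove this error in general.

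\begin{thebibliography}{99}

\bibitem{AS} Avellaneda, M. and Stoikov, S. 2008. \emph{High-frequency trading in a limit order book}. Quantitative Finance 8:217--224.

\bibitem{ABL} Azimzadeh, P., Bayraktar, E. and Labahn, G. 2018. \emph{Convergence of implicit schemes for Hamilton--Jacobi--Bellman quasi-variational inequalities}. SIAM Journal on Control and Optimization 56(6):3994--4016. Numbering as in arXiv:1705.02922.

\bibitem{AF} Azimzadeh, P. and Forsyth, P. A. 2016. \emph{Weakly chained matrices, policy iteration, and impulse control}. SIAM Journal on Numerical Analysis 54(3):1341--1364.

\bibitem{BJ02} Barles, G. and Jakobsen, E. R. 2002. \emph{On the convergence rate of approximation schemes for Hamilton--Jacobi--Bellman equations}. ESAIM: M2AN 36(1):33--54.

\bibitem{BJ07} Barles, G. and Jakobsen, E. R. 2007. \emph{Error bounds for monotone approximation schemes for parabolic Hamilton--Jacobi--Bellman equations}. Mathematics of Computation 76:1861--1893. Numbering as in arXiv:math/0601636.

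\bibitem{BS} Barles, G. and Souganidis, P. E. 1991. \emph{Convergence of approximation schemes for fully nonlinear second order equations}. Asymptotic Analysis 4(3):271--283.

\bibitem{BMZ} Bonnans, J. F., Maroso, S. and Zidani, H. 2007. \emph{Error estimates for a stochastic impulse control problem}. Applied Mathematics and Optimization 55(3):327--357.

\bibitem{CW} Cartea, \'A. and Wang, Y. 2020. \emph{Market making with alpha signals}. International Journal of Theoretical and Applied Finance 23(3):2050016.

\bibitem{CIL} Crandall, M. G., Ishii, H. and Lions, P.-L. 1992. \emph{User's guide to viscosity solutions of second order partial differential equations}. Bulletin of the American Mathematical Society 27(1):1--67.

\bibitem{GLF} Gu\'eant, O., Lehalle, C.-A. and Fernandez-Tapia, J. 2013. \emph{Dealing with the inventory risk: a solution to the market making problem}. Mathematics and Financial Economics 7:477--507.

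\bibitem{I} Ishii, K. 1993. \emph{Viscosity solutions of nonlinear second order elliptic PDEs associated with impulse control problems}. Funkcialaj Ekvacioj 36:123--141.

\bibitem{J} Jakobsen, E. R. 2006. \emph{On error bounds for monotone approximation schemes for multi-dimensional Isaacs equations}. Asymptotic Analysis 49:249--273. Numbering as in arXiv:math/0409389.

\bibitem{K} Krylov, N. V. 2000. \emph{On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients}. Probability Theory and Related Fields 117:1--16.

\bibitem{M} Meteykin, A. 2025. \emph{Implicit numerical scheme for the Hamilton--Jacobi--Bellman quasi-variational inequality in the optimal market-making problem with alpha signal}. arXiv:2512.20850.

\end{thebibliography}

\end{document}
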